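# A Cube-Root Law for the Communication Cost of Accurate Quantized Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantized gradient descent with feedback sends one low-precision vector per machine in every iteration. This work determines how much of that traffic is needed if every step must use an estimate of the gradient with relative squared error at most $b$. We consider smooth, strongly convex problems with condition number $\kappa$ in dimension $D$, the standard constant step size, and gradients evaluated only at the iterates. For a fixed number of machines, large $\kappa$, small $b$ and sufficiently large $D$, reducing the gradient norm by a factor $\epsilon$ takes
$$\Theta\Big(D\kappa\,\log(1/\epsilon)\,\log\big(1+(\kappa b)^{-1/3}\big)\Big)$$
bits in the worst case. The upper bound comes from a new deterministic feedback rule, and the lower bound holds for arbitrary randomized encodings. At constant accuracy, the cost grows as $\kappa^{2/3}$, strictly between the $\kappa$ of earlier quantized gradient descent and the $\sqrt\kappa$ of accelerated methods.

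**Contents**

1. Introduction
2. Background on Convex Optimization
3. Previous Work on Quantization
4. Main Contribution
5. Conclusion

Appendix A. Tricks

## 1 Introduction

Suppose that $M$ machines hold convex functions $f_1,\dots,f_M:\mathbb R^D\to\mathbb R$ and want to find
$$x^*=\arg\min_x f(x),\qquad f=\frac1M\sum_{m=1}^M f_m .$$
Gradient descent needs about $\kappa\log(1/\epsilon)$ iterations on a problem with condition number $\kappa$, and each iteration needs the gradients of all machines. When communication is slow, those gradients are quantized.

The starting point of this work is the method QDGD-F of Kunstner [2017]. Each machine sends a quantization of the difference between its gradient and a public estimate of that gradient. The method is analyzed for quantizers with relative squared error of order $1/\kappa$, which cost about $D\log\kappa$ bits per message. That report singles out the trade-off between the cost of communication and the accuracy of the gradient update as a question for future research.

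We determine this trade-off, up to constants, for a fixed number of machines in high dimension. We require each step to have the standard step size and to use a vector $g_k$ with
$$\|g_k-\nabla f(x_k)\|^2\le b\,\|\nabla f(x_k)\|^2 .$$
Gradients are evaluated only at the iterates, and the initial gradients are public, as in QDGD-F. The encoding is unrestricted. With logarithms in base 2, let
$$R(z)=\log\big(1+z^{-1/3}\big).$$

- **Upper bound (Theorem 9).** For any $M$ and any $D\ge\kappa$, a deterministic method meets this requirement with $O(D\kappa\log(1/\epsilon)R(\kappa b))$ bits per machine, on average over the machines.
- **Lower bound (Theorem 13).** For large $\kappa$ and $b\le1/2500$, every method needs $\Omega(D\kappa\log(1/\epsilon)R(\kappa b))$ bits in total. The dimension must be at least of order $\kappa\log(1/\epsilon)$ for deterministic methods, and a polynomial in $\kappa,1/b,1/\epsilon$ for randomized ones.

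The scale $b\approx1/\kappa$ used for QDGD-F is where the behavior changes. Below it, a constant fraction of the iterations must carry information. Above it, a fraction $(\kappa b)^{-1/3}$ is necessary and sufficient.

These results concern methods that follow the gradient. They do not lower the cost of optimization by arbitrary methods, for which acceleration remains cheaper.

The rest of the report is organized in four parts.

**Section 2** fixes the notation and recalls why an accurate estimate is enough for linear convergence.

**Section 3** defines the communication model, reviews earlier results, and shows why reusing the last gradient does not solve the problem.

**Section 4** gives the algorithm, its analysis and the matching lower bound.

**Section 5** lists what remains open. Appendix A collects the standard facts used in the proofs.

## 2 Background on Convex Optimization

### 2.1 Problem definition

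**Definition 1** (Instances). *An instance consists of convex functions $f_1,\dots,f_M$ with $\beta$-Lipschitz gradients, whose average $f$ is $\alpha$-strongly convex. Its condition number is $\kappa=\beta/\alpha$.*

We divide all functions by $\beta$. Thus $\beta=1$, $\alpha=1/\kappa$, and the standard step size $1/\beta$ equals 1. The letters $c$ and $C$, and the constants in $O$, $\Omega$ and $\Theta$, are absolute unless stated otherwise. We write $z_+$ for the coordinatewise positive part of $z$.

### 2.2 Gradient methods

The following classical fact is the reason to measure accuracy relative to the gradient.

**Lemma 2** (Descent with an accurate estimate). *If $\|g-\nabla f(x)\|^2\le b\|\nabla f(x)\|^2$, then*
$$f(x-g)\le f(x)-\tfrac{1-b}{2}\|\nabla f(x)\|^2 .$$

**Proof:** By smoothness,
$$f(x-g)\le f(x)-\langle\nabla f(x),g\rangle+\tfrac12\|g\|^2=f(x)-\tfrac12\|\nabla f(x)\|^2+\tfrac12\|g-\nabla f(x)\|^2 .\qquad\square$$

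Strong convexity gives $f(x)-f(x^*)\le\frac\kappa2\|\nabla f(x)\|^2$. Each such step therefore multiplies the optimality gap by at most $1-(1-b)/\kappa$.

## 3 Previous Work on Quantization

### 3.1 Distributed Problem Definition

**Definition 3** (Quantized gradient method). *All machines know $x_0$ and the gradients $\nabla f_m(x_0)$. Iteration $k$ has three parts.*

1. *Machine $m$ evaluates $f_m$ and $\nabla f_m$ at $x_k$, and at no other point.*
2. *The machines broadcast bits, in any number of rounds. They may use unlimited memory, private randomness and shared randomness.*
3. *All machines compute the same vector $g_k$ from the public initial data, the shared randomness and the bits sent so far. They set $x_{k+1}=x_k-g_k$.*

*The public information determines who speaks next and when an iteration ends. Every iteration contains at least one bit, so silence is not free.*

**Definition 4** (Cost and accuracy). *Let $K$ be the first index with $\|\nabla f(x_K)\|\le\epsilon\|\nabla f(x_0)\|$. The cost of a run is the number of bits sent in the iterations $k<K$. The run is **$b$-accurate** if, for all $k<K$,*
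$$\|g_k-\nabla f(x_k)\|\le\sqrt b\,\|\nabla f(x_k)\| .$$
*It is **weakly $b$-accurate** if, for all $k<K$,*
$$\|g_k-\nabla f(x_k)\|\le\sqrt b\,\max_{i\le k}2^{i-k}\|\nabla f(x_i)\| .$$

Our algorithm is accurate in the strong sense. Our lower bound assumes only the weak one.

### 3.2 Quantization Paradigm

The quantizers of Alistarh et al. [2017] round to a grid and encode the result with a variable-length code. We use the same idea with a public grid, so that no norm has to be sent. Let $Q_\delta(v)$ round each coordinate of $v$ to the nearest multiple of $\delta/\sqrt D$. We call $\|v\|/\delta$ the *size* of this message.

**Lemma 5** (Grid quantizer). *We have $\|Q_\delta(v)-v\|\le\delta/2$, and a message of size $z$ can be sent with $O(D\log(2+z))$ bits.*

**Proof:** The error bound holds coordinate by coordinate. The message is an integer vector $w$ with $\|w\|/\sqrt D\le z+\frac12$. A sign bit and the Elias gamma code use at most $2+2\log(1+|w_d|)$ bits for coordinate $d$. Concavity of the logarithm gives the total. $\square$

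### 3.3 Earlier results

QDGD-F [Kunstner, 2017] starts from $G_0^{(m)}=\nabla f_m(x_0)$ and uses
$$G_k^{(m)}=G_{k-1}^{(m)}+Q\big(\nabla f_m(x_k)-G_{k-1}^{(m)}\big),\qquad g_k=\frac1M\sum_mG_k^{(m)} .$$
The $s$-level quantizer of Alistarh et al. [2017] always satisfies $\|Q(v)-v\|^2\le b_0\|v\|^2$ with $b_0=D/s^2$. This places QDGD-F among the methods covered by our lower bound.

**Lemma 6** (Accuracy of QDGD-F). *If $\|Q(v)-v\|^2\le b_0\|v\|^2$ always holds, with $b_0\le1/64$, then QDGD-F is weakly $16b_0$-accurate.*

**Proof:** Let $d_k=\max_m\|G_k^{(m)}-\nabla f_m(x_k)\|$ and $A_k=\max_{i\le k}2^{i-k}\|\nabla f(x_i)\|$. Then $d_0=0$ and $A_{k-1}\le2A_k$. If $d_{k-1}\le4\sqrt{b_0}A_{k-1}$, smoothness gives
$$d_k\le\sqrt{b_0}\,(d_{k-1}+\|g_{k-1}\|)\le\sqrt{b_0}\,(2d_{k-1}+A_{k-1})\le2\sqrt{b_0}\,(8\sqrt{b_0}+1)A_k\le4\sqrt{b_0}A_k.\qquad\square$$

Later work has followed four directions.

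- **Cheaper messages.** Quantized differences are also used by Mishchenko et al. [2019], Magnússon et al. [2020], Alistarh and Korhonen [2021], Richtárik et al. [2021] and Lin et al. [2022]. The best of these need $O(D)$ bits per iteration. For fixed $M$, their worst-case totals remain at least of order $D\kappa\log(1/\epsilon)$. Berg Thomsen et al. [2026] give tight analyses of particular feedback rules.
- **Skipped messages.** Lazy aggregation [Chen et al., 2018] and its quantized form [Sun et al., 2019] transmit only when the gradient has changed enough. Their proven savings come from machines with small smoothness constants. Richtárik et al. [2022] point out how hard it is to bound the frequency of skipping in general.
- **Acceleration.** Compressed accelerated methods [Li et al., 2020, He et al., 2023] need about $D\sqrt\kappa\log(1/\epsilon)$ bits per machine for fixed $M$. Their steps need not be close to gradient steps.
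- **Lower bounds.** Tsitsiklis and Luo [1987] and Alistarh and Korhonen [2021] bound the number of bits for arbitrary protocols. Their hard instances are well conditioned, so the bounds do not grow with $\kappa$.

We know of no earlier method that is accurate at every step and sends $o(D\kappa)$ bits per halving of the gradient in the worst case, for fixed $M$.

### 3.4 Issue with reusing the last gradient

A natural attempt is to keep the last transmitted gradient until it stops being $b$-accurate, and then replace it. This fails even with one machine and exact messages.

Let $f(x)=\frac12(x_1^2+x_2^2/\kappa)$ with $b\le1/2$ and $\kappa\ge10/\sqrt b$. Start at the point where the gradient is $(\frac34\sqrt b,\,1)$. After one step, the first coordinate of the gradient is $0$ and the old gradient is still accurate. After two steps it is $-\frac34\sqrt b$, and the old gradient must be replaced.

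The same pattern then repeats with the opposite sign, as long as the second coordinate of the gradient exceeds $0.8$. Every second iteration communicates, for $\Omega(\kappa)$ iterations. The average of the two alternating gradients would have remained accurate for much longer.

## 4 Main Contribution

The example suggests averaging instead of replacing. We keep a convex combination $V$ of past gradients and move along $-V$ for up to $T$ steps. When new information arrives, we move $V$ toward the new gradient so as to reduce $\|V\|$.

The exponent can be guessed as follows. Take the gradient norm to be about 1. A gradient error $\sqrt b$ that builds up over $T$ steps comes from an error of about $\sqrt b/T$ in the direction. Removing that error lowers $\|V\|^2$ by about $b/T^2$, which can happen $T^2/b$ times. There are also $\kappa/T$ scheduled stops. The two counts balance at $T=(\kappa b)^{1/3}$.

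Several ingredients are classical. The update of $V$ is the minimum-norm line search of Frank and Wolfe [1956], applied to gradients as in Wolfe [1975]. The view of gradient descent as a search for a gradient of minimum norm appears, for example, in Hirai and Sakabe [2024]. The estimates of the local gradients are those of Kunstner [2017], refreshed lazily as in Sun et al. [2019].

### 4.1 Distributed Quantized GD with Coasting

The algorithm runs in phases. A phase starts with a public bound $\|\nabla f(x)\|\le\Gamma$ and ends with the bound $\Gamma/2$. The first phase has $\Gamma=\|\nabla f(x_0)\|$. Set
$$\delta=\frac{\sqrt b\,\Gamma}{1000},\qquad T=\big\lceil(\kappa b)^{1/3}\big\rceil .$$

The public state consists of estimates $G^{(m)}$, their average $G$, and a direction $\hat V$. Machine $m$ also keeps a private residual $e^{(m)}$. Initially $G^{(m)}=\nabla f_m(x_0)$ and $\hat V=e^{(m)}=0$. The vector
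$$V=\hat V+\frac1M\sum_me^{(m)}$$
is used only in the analysis. Three procedures act at the current iterate $x$.

**Refresh.** Each machine announces with one bit whether $\|\nabla f_m(x)-G^{(m)}\|>\delta$. If so, it sends $Q_\delta(\nabla f_m(x)-G^{(m)})$, which is added to $G^{(m)}$.

**Mix$(\theta)$.** Set
$$\hat V\leftarrow(1-\theta)\hat V+\theta G,\qquad e^{(m)}\leftarrow(1-\theta)e^{(m)}+\theta\big(\nabla f_m(x)-G^{(m)}\big).$$
Each machine sends $Q_{\delta/T}(e^{(m)})$ and subtracts it from $e^{(m)}$. The average of these messages is added to $\hat V$.

**Search.** Machine $m$ sends the scalar $\langle e^{(m)}+G^{(m)}-\nabla f_m(x),\hat V\rangle$, rounded to the nearest multiple of $\delta^2/T$. Let $\tilde\sigma$ be the average of these numbers plus $\langle\hat V-G,\hat V\rangle$. Compute
$$\rho=\|G-\hat V\|+2\delta,\qquad\hat\sigma=(\tilde\sigma-2\rho\delta/T)_+,\qquad\theta=\min\{1,\hat\sigma/\rho^2\}.$$

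> **Algorithm 1: One phase of QDGD with Coasting (QDGD-C)**
>
> **Parameters:** the accuracy $b$ and the bound $\Gamma$.
> **Requires:** $\|\nabla f(x)\|\le\Gamma$, and each $G^{(m)}$ within $2\delta$ of $\nabla f_m(x)$.
> **Result:** a point $x$ with $\|\nabla f(x)\|\le\Gamma/2$.
>
> Refresh, then Mix$(1)$.
> **while** $\|G\|>\Gamma/2-\delta$ **do**
> &emsp;**if** $\|G-\hat V\|>36\delta$ **then** *(corrective leg)*
> &emsp;&emsp;Set $x\leftarrow x-G$ and Refresh.
> &emsp;**else** *(coasting leg)*
> &emsp;&emsp;**repeat** set $x\leftarrow x-\hat V$ and Refresh
> &emsp;&emsp;**until** the leg has $T$ steps, or $\|G-\hat V\|>150\delta$, or $\|G\|\le\Gamma/2-\delta$.
> &emsp;Search for $\theta$, then Mix$(\theta)$.
> **end**

After Refresh, every $G^{(m)}$ is within $\delta$ of $\nabla f_m(x)$. It is within $\delta/2$ if it was just updated. Mix replaces $V$ by exactly $(1-\theta)V+\theta\nabla f(x)$, and leaves $\|e^{(m)}\|\le\delta/T$. Hence
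$$\|G-\nabla f(x)\|\le\delta,\qquad\|\hat V-V\|\le\delta/T.\tag{A}$$

The constants have not been optimized.

### 4.2 Convergence proof

Consider one leg, going from $x$ to $x'$. Let $V$ be the direction during the leg, and write
$$r=\nabla f(x)-V,\qquad r'=\nabla f(x')-V,\qquad\sigma=-\langle r',V\rangle .$$
Let $\Delta=\|V\|^2-\|V+\theta r'\|^2$ be the decrease produced by the Mix that follows the leg. The first step is to show that a large $\sigma$ forces a large $\Delta$.

**Lemma 7** (Progress of the line search). *For every leg,*
$$\Delta\ge4\theta^2\delta^2\qquad\text{and}\qquad T\sigma_+\le\tfrac1{16}\|r'\|^2+257\delta^2+17T^2\Delta .$$

**Proof:** By (A), we have $\|r'\|\le\rho\le\|r'\|+4\delta$. Also $\rho\ge2\delta$.

Without rounding, $\tilde\sigma$ would equal $-\langle r',\hat V\rangle$. Therefore
$$|\tilde\sigma-\sigma|\le\delta^2/T+\rho\delta/T\le2\rho\delta/T .$$
It follows that $\sigma_+\le\hat\sigma+4\rho\delta/T$, and that $\hat\sigma\le\sigma$ whenever $\theta>0$. Since $\theta\rho^2\le\hat\sigma$,
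$$\Delta=2\theta\sigma-\theta^2\|r'\|^2\ge\theta\hat\sigma\ge\theta^2\rho^2 .$$
This proves the first claim.

If $\theta=1$, then $\hat\sigma\le\Delta$. Otherwise $\hat\sigma=\theta\rho^2\le\rho\sqrt\Delta$. In both cases,
$$T\sigma_+\le T\Delta+T\rho\sqrt\Delta+4\rho\delta\overset{(1)}{\le}17T^2\Delta+\tfrac1{32}\rho^2+256\delta^2\overset{(2)}{\le}17T^2\Delta+\tfrac1{16}\|r'\|^2+257\delta^2,$$
where (1) uses $\rho z\le\rho^2/64+16z^2$ twice, and (2) uses $\rho^2\le2\|r'\|^2+32\delta^2$. $\square$

In particular, $\|V\|$ never increases during a phase, so $\|V\|\le\Gamma$.

The next step is to count the legs. We use the Bregman divergence and the Fenchel gap,
$$B_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle,\qquad E(x,V)=f(x)-\langle V,x\rangle+f^*(V),$$
where $f^*$ is the convex conjugate of $f$. Their properties are recalled in Tricks 15 and 16.

**Lemma 8** (Number of legs in a phase). *Let $b\le1/2$ and $S=T^2/b+\kappa/T$. Every step of a phase is $b$-accurate, and the phase has at most $32\kappa$ steps. If it has $J$ legs, then*
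$$J+\frac1{\delta^2}\sum_{\rm legs}B_f(x,x')+\sum_{\rm legs}\theta^2T^2=O(S).$$

**Proof:**

**Accuracy and length.** A step is taken only when $\|G\|>\Gamma/2-\delta$, so that $\|\nabla f(x)\|\ge\Gamma/4$. The error of the step is at most $151\delta\le\sqrt b\,\Gamma/4$, so the step is $b$-accurate.

By Lemma 2, each step lowers $f$ by at least $\Gamma^2/64$. The optimality gap at the start of the phase is at most $\kappa\Gamma^2/2$. There are therefore at most $32\kappa$ steps.

**Change of the Fenchel gap along a leg.** Write $B=B_f(x,x')$. The definitions and Trick 15 give
$$E(x',V)-E(x,V)=-B+\langle r',x'-x\rangle,\qquad B\ge\tfrac12\|r'-r\|^2 .$$
In both cases below we use $\delta\|r'\|\le\frac18\|r'\|^2+2\delta^2$.

In a corrective leg, $x-x'$ is within $\delta$ of $V+r$. Thus
$$\langle r',x'-x\rangle\le\sigma-\langle r',r\rangle+\delta\|r'\| .$$
Expanding the squares verifies the identity
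$$-\langle r',r\rangle=\tfrac38\|r'-r\|^2-\tfrac18\|r'+r\|^2-\tfrac14\big(\|r\|^2+\|r'\|^2\big).$$
Its first term is at most $\frac34B$, so
$$E(x',V)-E(x,V)+\tfrac14B\le\sigma-\tfrac18\|r'\|^2+2\delta^2-\tfrac14\|r\|^2 .$$

In a coasting leg of $t\le T$ steps, $x-x'=t\hat V$ is within $\delta$ of $tV$. Thus
$$\langle r',x'-x\rangle\le T\sigma_++\delta\|r'\| .$$
We also have $\frac34B\ge\frac38\|r'-r\|^2\ge\frac14\|r'\|^2-\frac34\|r\|^2$, so
$$E(x',V)-E(x,V)+\tfrac14B\le T\sigma_+-\tfrac18\|r'\|^2+2\delta^2+\tfrac34\|r\|^2 .$$

**The potential.** Let $\Phi=E(x,V)+17T^2\|V\|^2\ge0$. By Trick 16, Mix does not increase $E$. Let $\Phi'$ be the potential after the leg and its Mix. Lemma 7 gives
$$\Phi'-\Phi+\tfrac14B\le259\delta^2-\tfrac1{16}\|r'\|^2+\begin{cases}-\frac14\|r\|^2&\text{for a corrective leg,}\\[2pt]+\frac34\|r\|^2&\text{for a coasting leg.}\end{cases}$$
By (A), there are three cases.

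- A corrective leg has $\|r\|\ge34\delta$. The right side is at most $-30\delta^2$.
- A coasting leg has $\|r\|\le38\delta$. If it ends with $\|G-\hat V\|>150\delta$, then $\|r'\|\ge148\delta$. The right side is at most $(259-1369+1083)\delta^2=-27\delta^2$.
- Any other coasting leg has $T$ steps or ends the phase. There are at most $32\kappa/T+1$ such legs, and the right side is at most $1342\delta^2$.

**Summing over the phase.** After Mix$(1)$ we have $V=\nabla f(x)$, so $E=0$ and $\Phi\le17T^2\Gamma^2$. Hence
$$J\delta^2+\tfrac14\sum_{\rm legs}B\le17T^2\Gamma^2+1343\,(32\kappa/T+1)\,\delta^2 .$$
Lemma 7 also gives $4\delta^2\sum\theta^2\le\sum\Delta\le\Gamma^2$. The claim follows from $\Gamma^2/\delta^2=10^6/b$. $\square$

The same potential pays for the refreshes of the individual machines. No similarity between the functions $f_m$ is needed.

**Theorem 9** (Communication cost of QDGD-C). *Let $\kappa\ge2$, $0<b\le1/2$ and $0<\epsilon\le1/2$. On every instance, QDGD-C is $b$-accurate and has $K=O(\kappa\log(1/\epsilon))$. On average over the machines, a machine sends*
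$$O\big(\kappa\log(1/\epsilon)\min\{1,(\kappa b)^{-1/3}\}\big)$$
*quantized vectors and*
$$O\Big(\kappa\log(1/\epsilon)\big[(D+\log\kappa)\,R(\kappa b)+1\big]\Big)$$
*bits. For $D\ge\kappa$, this is $O(D\kappa\log(1/\epsilon)R(\kappa b))$ bits.*

**Proof:** By (A), a phase ends with $\|\nabla f(x)\|\le\Gamma/2$ and with the requirements of the next phase satisfied. So $\lceil\log(1/\epsilon)\rceil$ phases suffice, and we count the cost of one phase.

**Vectors sent by Refresh.** Fix a machine $m$ and a leg from $x$ to $x'$. Let $z_1,\dots,z_\nu$ be the iterates of the leg at which the machine sends a vector, and let $z_0=x$. Put
$$d_i=\|\nabla f_m(z_i)-\nabla f_m(z_{i-1})\| .$$
The $i$th message has size at most $1+d_i/\delta$. For $i\ge2$ we have $d_i>\delta/2$, because the error grew from at most $\delta/2$ to more than $\delta$.

The points $z_i$ lie in order on the segment $[x,x']$. By Trick 15,
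$$\sum_id_i^2\le2B_{f_m}(x,x').$$
Both $\nu$ and the sum of the squared sizes are therefore $O(1+B_{f_m}(x,x')/\delta^2)$. The average of $B_{f_m}$ over the machines is $B_f$. The first Refresh of the phase adds at most one message, of size at most 2.

**Vectors sent by Mix.** Each Mix sends a message of size at most $1+\theta T$. The first one has size at most $T$, and $T^2\le S$.

By Lemma 8, the number of vectors and the sum of their squared sizes are both $O(S)$, on average over the machines. The number of vectors is also $O(\kappa)$, since the phase has at most $32\kappa$ steps.

**Bits in the vectors.** We have $\log(2+z)\le2+\log(1+z^2)$. By Lemma 5 and concavity, an average of $\bar\nu$ vectors per machine costs
$$O\big(D\bar\nu\,[1+\log(1+CS/\bar\nu)]\big)$$
bits per machine. This bound increases with $\bar\nu$.

- If $\kappa b\ge1$, then $S=O(\kappa(\kappa b)^{-1/3})$ and $\bar\nu=O(S)$. The cost is $O(DS)$.
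- If $\kappa b<1$, then $S=O(1/b)$ and $\bar\nu=O(\kappa)$. The cost is $O(D\kappa\log(2+1/(\kappa b)))$.

In both cases it is $O(D\kappa R(\kappa b))$.

**Scalars and flags.** A scalar sent in Search has magnitude at most $4\delta\Gamma$, so it costs $O(\log(2+T/\sqrt b))$ bits. Each machine sends $J=O(\min\{S,\kappa\})$ of them. In each of the two cases above, the total is $O(\kappa R(\kappa b)\log\kappa)$. The flags of Refresh add $O(\kappa)$ bits.

The last claim of the theorem follows from $R(\kappa b)\ge\kappa^{-1/3}$. $\square$

### 4.3 Lower bound

We now build a function on which no method can do better. One coordinate $s$ decreases slowly and acts as a clock. While the clock falls by a constant factor, the iterates meet $N$ walls. Each wall has slope about $1/\sqrt N$ and pushes in a new hidden direction.

If a wall is ignored for $\kappa/N$ iterations, it is penetrated by about $\kappa/N^{3/2}$ step lengths. This exceeds the allowed error when $N$ is below $(\kappa^2/b)^{1/3}$. The direction of each wall must then be transmitted before the next wall is reached.

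Hiding random directions until they are reached is a standard technique for oracle lower bounds [Nemirovski and Yudin, 1983, Woodworth and Srebro, 2016]. Here it is combined with a count of the possible messages.

**Parameters.** Let $b\le1/2500$ and $\epsilon\le1/4$. Set
$$\eta=\sqrt b,\qquad a=2/\kappa,\qquad\psi=\tfrac12\min\{1,\sqrt{\kappa b}\},$$
$$n=1+\Big\lfloor\log_8\frac1{4\epsilon}\Big\rfloor,\qquad N=\big\lfloor c_1\kappa\min\{1,(\kappa b)^{-1/3}\}\big\rfloor,\qquad W=nN,\qquad\tau=\frac{\eta a\epsilon}{\sqrt W}.$$

Fix a smooth function $\omega:\mathbb R\to[0,\infty)$ such that $\omega(z)=z$ on $[\frac12,1]$, $\omega\ge1$ on $[1,\infty)$, and $\omega=2$ outside $(\frac14,2)$. Fix $\lambda\in(0,\frac1{32}]$ such that $\lambda|\omega'|$ and $\lambda|\omega''|$ are at most $\frac1{16}$.

There are $n$ stages, indexed by $j=0,\dots,n-1$. Stage $j$ has
$$\ell_j=8^{-j}\ge4\epsilon,\qquad h_j=\frac{\ell_j}{4N},\qquad\mu_j=\frac{\lambda h_j}{32\sqrt N}.$$
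We have $\eta aN^{3/2}\le4c_1^{3/2}\psi$. We can therefore fix an absolute constant $c_1\le1/128$ such that
$$25\,\eta a\ell_j\le\psi\mu_j\qquad\text{for all }j.\tag{B}$$
In particular $\tau\le\mu_j$. We take $\kappa$ above an absolute constant, so that $N\ge1$ and $a\le1/48$.

**Walls.** The wall $w=jN+i$, with $1\le i\le N$, belongs to stage $j$. Its threshold and position are
$$c_w=\ell_j-ih_j,\qquad\varphi_w(s)=\frac\lambda{\sqrt N}\big(c_w-\ell_j\,\omega(s/\ell_j)\big).$$
Let $\varphi=(\varphi_1,\dots,\varphi_W)$. A superscript $j$ denotes the block of coordinates of stage $j$. The block $\varphi^j$ varies only on $(\ell_j/4,2\ell_j)$, and these intervals are disjoint. We use three properties.

- **(P1)** $\|\varphi'(s)\|\le\frac1{16}$ and $\|(\varphi^j)''(s)\|\le\frac1{16\ell_j}$.
- **(P2)** $\|\varphi(s)_+\|\le s/8$ for $s>0$. Indeed, block $j$ can have a positive entry only for $s\in(\ell_j/4,\ell_j)$, and its positive part has norm at most $\lambda\ell_j$.
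- **(P3)** If $s\ge c_w+h_j/4$, then $\varphi_w(s)\le-8\mu_j$. If $\ell_j/2\le s\le c_w-h_j/4$, then $\varphi_w(s)\ge8\mu_j$.

**The function.** Write $x=(s,y)\in\mathbb R\times\mathbb R^{D-1}$. Let $v_1,\dots,v_W\in\mathbb R^{D-1}$ be orthonormal, and let $P$ be the projection onto their orthogonal complement. Put
$$u_w=\langle v_w,y\rangle,\qquad p=(\varphi(s)-u)_+ .$$
Let $H_t$ be the Huber function, equal to $z^2/2$ for $|z|\le t$ and to $t|z|-t^2/2$ otherwise. Every machine holds
$$f(s,y)=\frac a2s^2+2a\|y\|^2+\frac14\Big[\frac12\|Py\|^2+\sum_wH_\tau(u_w)+\sum_jH_{8a\ell_j}(\|p^j\|)\Big].$$
Let $q^j$ be the projection of $p^j$ onto the ball of radius $8a\ell_j$. Then
$$\partial_sf=as+\tfrac14\langle\varphi'(s),q\rangle,\qquad\nabla_uf=4au+\tfrac14H_\tau'(u)-\tfrac14q,\qquad P\nabla_yf=(4a+\tfrac14)Py.\tag{C}$$
The starting point is $x_0=(1,0)$. Its gradient is $(a,0)$, whatever the vectors $v_w$ are.

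**Lemma 10** (Validity of the instance). *The function $f$ is $1/\kappa$-strongly convex and has a 1-Lipschitz gradient.*

**Proof:** The last sum in $f$ is $\Psi(\varphi(s)-u)$, where $\Psi(z)=\sum_jH_{8a\ell_j}(\|z^j_+\|)$. The function $\Psi$ is convex. Its gradient is the projection onto a convex set, and so is 1-Lipschitz.

Almost everywhere, the Hessian of the last sum has two parts. The first is positive semidefinite, with norm at most $1+\|\varphi'\|^2$. The second is the single entry $\langle q,\varphi''\rangle$, which has magnitude at most $a/2$ by (P1).

The remaining terms in the bracket have a Hessian between $0$ and the identity. The eigenvalues of $\nabla^2f$ therefore lie between $a-a/8\ge1/\kappa$ and
$$4a+\tfrac14+\tfrac14\big(1+\tfrac1{256}\big)+\tfrac a8\le1 .$$
The gradient is locally Lipschitz, so these almost-everywhere bounds suffice. $\square$

**The ideal run.** Say that wall $w$, of stage $j$, is *reached* at $s$ if $s<c_w+h_j/4$. The reached walls form an initial segment $1,\dots,I(s)$.

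Let $f^{[I]}$ be obtained from $f$ by replacing $p_w$ with $0$ and $H_\tau(u_w)$ with $u_w^2/2$, for all $w>I$. This function depends only on $v_1,\dots,v_I$. By (P3), $f$ and $f^{[I(s)]}$ have the same value and gradient at $(s,y)$ whenever $|u_w|\le\tau$ for all $w>I(s)$.

The *ideal run* of a method uses the same randomness as the true run, but receives the value and gradient of $f^{[I(s_k)]}$ at $x_k$. It lasts for $K_0=\lceil\kappa\ln(1/\epsilon)\rceil+1$ iterations, and we halt it if the method becomes undefined. Let $\mathcal H$ be the event that, in the ideal run,
$$|\langle v_w,y_k\rangle|\le\tau\|y_k\|\quad\text{whenever }I(s_i)<w\text{ for all }i<k .$$

The next lemma shows that the freedom to make errors does not let a method avoid the walls. Let
$$\Gamma_k=as_k,\qquad\mathcal B(s)=\prod_w[0,\varphi_w(s)_+].$$

**Lemma 11** (Behavior of an accurate run). *Suppose that $\mathcal H$ holds and that the true run is weakly $b$-accurate. Let $k$ be such that $s_0,\dots,s_k\ge\ell_{n-1}/2$. Then $k<\min\{K,K_0\}$, and the two runs agree through iteration $k$. The bounds*
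$$\operatorname{dist}(u_k,\mathcal B(s_k))\le s_k/8,\qquad\|p_k\|\le8\Gamma_k,\qquad\|Py_k\|\le24\eta\Gamma_k\tag{D}$$
*hold at $k$ and at $k+1$. Moreover,*
$$\Gamma_k/2\le s_k-s_{k+1}\le2\Gamma_k,\qquad u_{k+1}=(1-4a)u_k+\tfrac14p_k+\zeta_k\quad\text{with }\|\zeta_k\|\le6\eta\Gamma_k .$$

**Proof:** The bounds (D) hold at $k=0$. We assume the lemma for all earlier indices and prove it for $k$.

**The two runs agree.** By induction, $2\epsilon\le s_k\le(1-1/\kappa)^k$, so $k<K_0$. From (D) and (P2), we get $\|u_k\|\le s_k/4$ and $\|y_k\|\le1$.

The clock has been decreasing, so $\mathcal H$ gives $|u_{k,w}|\le\tau$ for all $w>I(s_k)$. Both runs thus receive the same answer at $x_k$, and $p_{k,w}=0$ for these walls. A stage that contains a reached wall has $s_k\le\ell_j$. Hence $q=p$ by (D).

**Size of the gradient and of the error.** We have $\|H'_\tau(u_k)\|\le\tau\sqrt W\le\eta\Gamma_k$. By (C),
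$$|\partial_sf-\Gamma_k|\le\Gamma_k/8,\qquad\|\nabla_uf\|\le(3+\eta/4)\Gamma_k,\qquad\|P\nabla_yf\|\le8\eta\Gamma_k .$$
It follows that $\epsilon a<\|\nabla f(x_k)\|\le5\Gamma_k$. The same holds at all earlier iterates, so $k<K$.

Since $\Gamma_i\le2^{k-i}\Gamma_k$ for $i\le k$, weak accuracy gives
$$\|g_k-\nabla f(x_k)\|\le5\eta\Gamma_k\le\Gamma_k/10 .$$
This proves the stated bounds on $s_k-s_{k+1}$ and on $\zeta_k$. We record three consequences:
$$s_{k+1}\ge(1-2a)s_k,\qquad\|\zeta_k\|\le\Gamma_k/8,\qquad\|\varphi(s_{k+1})-\varphi(s_k)\|\le\Gamma_k/8 .$$

**The first bound in (D).** For $t\in[0,1]$, adding $tp_k$ to $u_k$ moves each violated coordinate toward $\varphi_w(s_k)$ without passing it. This does not increase the distance to $\mathcal B(s_k)$.

The box is convex and contains $0$. Multiplying a point by $1-4a$ therefore multiplies its distance to the box by at most $1-4a$. Taking $t=1/(4(1-4a))$ gives
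$$\operatorname{dist}(u_{k+1},\mathcal B(s_{k+1}))\le(1-4a)\frac{s_k}8+\frac{\Gamma_k}8+\frac{\Gamma_k}8=(1-2a)\frac{s_k}8\le\frac{s_{k+1}}8 .$$

**The other two bounds.** The positive part of $\varphi(s_k)-u_k-\frac14p_k$ is $\frac34p_k$. Hence
$$\|p_{k+1}\|\le\tfrac34\|p_k\|+4a\|u_k\|+\tfrac14\Gamma_k\le7.25\,\Gamma_k\le8\Gamma_{k+1}.$$
Similarly,
$$\|Py_{k+1}\|\le\tfrac34\|Py_k\|+5\eta\Gamma_k\le23\eta\Gamma_k\le24\eta\Gamma_{k+1}.$$
The last inequality in each line uses $a\le1/48$. $\square$

We can now show that the iterates reveal each hidden direction.

**Lemma 12** (Each wall is revealed in time). *Under the assumptions of Lemma 11, for every wall $w$ there are indices $k<\min\{K,K_0\}$ and $k'\in\{k,k+1\}$ with the following properties.*

1. *$I(s_k)=w$.*
2. *The projection of $y_{k'}$ orthogonally to $v_1,\dots,v_{w-1}$ is nonzero, and the sine of its angle with the line $\mathbb Rv_w$ is at most $\psi$.*

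**Proof:** Let $w$ belong to stage $j$, and let $k$ be the first index with $s_k\le c_w-h_j/4$. This index exists by Lemma 11.

The preceding step has length at most $4a\ell_j$, which is at most $h_j/4$ because $N\le\kappa/128$. Hence $s_k>c_w-h_j/2\ge\ell_j/2$. So Lemma 11 applies at $k$, and $I(s_k)=w$. By (P3), $\varphi_w(s_k)\ge8\mu_j$.

If $|u_{k,w}|\ge\mu_j$, take $k'=k$. Otherwise,
$$u_{k+1,w}\overset{(1)}{\ge}\big(\tfrac34-4a\big)u_{k,w}+\tfrac14\varphi_w(s_k)-6\eta a\ell_j\overset{(2)}{\ge}-\tfrac34\mu_j+2\mu_j-\tfrac14\mu_j=\mu_j,$$
where (1) is the update in Lemma 11 and (2) uses (B). In this case take $k'=k+1$.

In both cases, $|\langle v_w,y_{k'}\rangle|\ge\mu_j$. By (D), $\mathcal H$ and (B), the component of $y_{k'}$ orthogonal to $v_1,\dots,v_w$ has norm at most
$$\|Py_{k'}\|+\tau\sqrt W\le25\eta a\ell_j\le\psi\mu_j.\qquad\square$$

**Theorem 13** (Lower bound for accurate gradient descent). *There are absolute constants $c,C,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$, $0<b\le1/2500$, $0<\epsilon\le1/4$ and $M\ge1$.*

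*Consider a quantized gradient method that is weakly $b$-accurate with probability at least $1/2$ on every instance in which all machines hold the same function. Assume either that*
$$D\ge C\kappa^3b^{-1}\epsilon^{-2}\log^2(\kappa/\epsilon),$$
*or that the method is deterministic and $D\ge C\kappa\log(1/\epsilon)$. Then, on one of these instances, with probability at least $1/4$, its cost is at least*
$$c\,D\kappa\log(1/\epsilon)\,R(\kappa b).$$
*More precisely, each of $\Omega(\kappa\log(1/\epsilon)\min\{1,(\kappa b)^{-1/3}\})$ disjoint intervals of iterations carries at least $\frac D4\log(1/\psi)$ bits.*

**Proof:** We first treat randomized methods. Draw $v_1,\dots,v_W$ uniformly among orthonormal families, independently of the randomness of the method.

**Directions stay hidden.** Condition on the randomness of the method and on $v_1,\dots,v_{w-1}$. This determines the ideal run up to and including the first iterate at which wall $w$ is reached. Call the index of that iterate $k_w$.

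Under this conditioning, $v_w$ is uniform on the unit sphere of a space of dimension $D-w\ge D/2+1$. Trick 17 and a union bound give
$$\Pr[\mathcal H\text{ fails}]\le2(K_0+1)W\,e^{-D\tau^2/4}.$$
Since $\tau^{-2}=W\kappa^2/(4b\epsilon^2)$, the assumption on $D$ makes this at most $1/8$.

**Few bits cannot reveal a direction.** Let $L=\lceil\frac D4\log(1/\psi)\rceil$. Let $\mathcal E_w$ be the event that the ideal run produces an iterate with property 2 of Lemma 12, at an index $k'\ge k_w$, after fewer than $L$ bits counted from the start of iteration $k_w$.

Under the same conditioning, each bit string determines at most one such candidate iterate. There are thus fewer than $2^L$ candidates, and this list does not depend on $v_w$. By Trick 17,
$$\Pr[\mathcal E_w]\le2^L\psi^{D/2}\le2\psi^{D/4}\le2\cdot2^{-D/4}.$$
The probability that some $\mathcal E_w$ occurs is therefore at most $1/8$.

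**Counting the bits.** With probability at least $1/4$, the true run is weakly accurate, $\mathcal H$ holds, and no $\mathcal E_w$ occurs. Some fixed choice of the vectors $v_w$ attains this probability.

On this event, Lemma 12 shows that at least $L$ bits are sent in the iterations $k<K$ with $I(s_k)=w$. These intervals are disjoint for different $w$, so the cost is at least $nNL$. Finally, $n\ge\frac15\log(1/\epsilon)$, and
$$N\log(1/\psi)=\begin{cases}\Omega\big(\kappa(\kappa b)^{-1/3}\big)&\text{if }\kappa b\ge1,\\[2pt]\Omega\big(\kappa\,[1+\log(1/(\kappa b))]\big)&\text{if }\kappa b<1.\end{cases}$$
Both expressions are $\Omega(\kappa R(\kappa b))$.

**Deterministic methods.** Here we may choose the directions during the ideal run. When wall $w$ is first reached, draw $v_w$ uniformly from the unit vectors orthogonal to $v_1,\dots,v_{w-1}$ and to all the $y_k$ produced so far. Directions that are never reached are drawn in the same way at the end.

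Then $\mathcal H$ always holds. Each $v_w$ is drawn from a space of dimension at least $D-W-K_0-2\ge D/2+1$. Projecting a candidate onto this space can only reduce its angle with $v_w$, so the bound on $\Pr[\mathcal E_w]$ is unchanged.

Some outcome therefore avoids every $\mathcal E_w$. It defines a fixed instance on which the method is weakly accurate, and the count above applies. $\square$

Quantizers are often described by their variance alone. The bound extends to that setting for methods with a fixed budget of bits.

**Corollary 14** (Accuracy in mean square). *Let $b\le1/5000$, and let $\kappa,\epsilon,D$ satisfy the conditions of Theorem 13 for randomized methods. Suppose that a method uses only private randomness and that, on every instance and for all $k<K$,*
$$\mathbb E\big[\|g_k-\nabla f(x_k)\|^2\mid\text{everything before iteration }k\big]\le b\|\nabla f(x_k)\|^2 .$$
*If its cost is almost surely at most $L_0$ on every instance, then $L_0=\Omega(D\kappa\log(1/\epsilon)R(\kappa b))$.*

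**Proof:** When all machines hold the same function, one machine can simulate them all. In each iteration it redraws their randomness until the squared error is at most $2b\|\nabla f(x_k)\|^2$, and only then sends the bits. Each draw succeeds with probability at least $1/2$.

The new method is $2b$-accurate. Over any finite number of iterations, its law is absolutely continuous with respect to the original one, so its cost is still at most $L_0$. Apply Theorem 13 and use $R(2\kappa b)=\Theta(R(\kappa b))$. $\square$

**Comparing with QDGD-F.** Table 1 summarizes Theorems 9 and 13. With quantizers of precision $b_0=\Theta(1/\kappa)$, QDGD-F spends about $\log\kappa$ bits per coordinate and iteration. By Lemma 6 and Theorem 13, a constant number is necessary at that accuracy, and Theorem 9 attains it. Any further saving by more than a constant factor requires less accurate steps, and it grows only as the cube root of $b$.

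| Accuracy | Optimal bits per coordinate and iteration | Optimal total, divided by $D\log(1/\epsilon)$ |
|---|---|---|
| $b$ a small constant | $\kappa^{-1/3}$ | $\kappa^{2/3}$ |
| $1/\kappa\le b\le1/2500$ | $(\kappa b)^{-1/3}$ | $\kappa^{2/3}b^{-1/3}$ |
| $b=\Theta(1/\kappa)$ | $1$ | $\kappa$ |
| $b\le1/(2\kappa)$ | $\log(1/(\kappa b))$ | $\kappa\log(1/(\kappa b))$ |

Table 1: **Worst-case cost of $b$-accurate gradient descent.** Entries hold up to constants, for a fixed number of machines and under the conditions of Theorem 13. Rates are averaged over $\kappa\log(1/\epsilon)$ iterations.

## 5 Conclusion

For a fixed number of machines in high dimension, the communication needed to follow the gradient is governed by the single quantity $\kappa b$. Averaging old gradients lets most iterations proceed without any vector being sent, while every step remains accurate. The wall construction shows that this saving cannot be improved by any encoding. At constant accuracy, it also separates gradient descent, which costs $\kappa^{2/3}$, from accelerated optimization, which costs about $\sqrt\kappa$.

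Three questions remain open. First, our upper bound is per machine and our lower bound is on the total, so the dependence on $M$ is not determined. Second, the lower bound needs a high dimension and uses the fact that gradients are evaluated only at the iterates. A method that looks ahead might find several walls at once. Third, Corollary 14 does not cover methods whose accuracy and cost are both controlled only in expectation.

## Appendix

### A Tricks

**Trick 15** (Bregman divergences). *Let $h$ be convex with a 1-Lipschitz gradient. Then*
$$B_h(x,y)\ge\tfrac12\|\nabla h(x)-\nabla h(y)\|^2 .$$
*If $y$ lies on the segment $[x,z]$, then $B_h(x,z)\ge B_h(x,y)+B_h(y,z)$.*

The first claim is Lemma 3.5 of Bubeck [2015]. For the second, the difference of the two sides is $\langle\nabla h(y)-\nabla h(z),x-y\rangle$. This is nonnegative because the derivative of $h$ is monotone along the segment.

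**Trick 16** (Fenchel gap). *Let $f$ be differentiable and strongly convex. Then $E(x,V)$ is finite, nonnegative and convex in $V$, and $E(x,\nabla f(x))=0$. Consequently, for $\theta\in[0,1]$,*
$$E\big(x,(1-\theta)V+\theta\nabla f(x)\big)\le(1-\theta)E(x,V).$$

These facts follow from $f^*(V)=\sup_y\{\langle V,y\rangle-f(y)\}$.

**Trick 17** (Random directions). *Let $v$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge2$, and let $y$ be a fixed unit vector. For $\tau>0$ and $\psi\in[0,1]$,*
$$\Pr\big[|\langle v,y\rangle|>\tau\big]\le2e^{-d\tau^2/2},\qquad\Pr\big[1-\langle v,y\rangle^2\le\psi^2\big]\le\psi^{d-1}.$$

The first bound is Lemma 2.2 of Ball [1997]. For the second, the variable $1-\langle v,y\rangle^2$ has density proportional to $z^{(d-3)/2}(1-z)^{-1/2}$ on $[0,1]$. Substitute $z=\psi^2t$ and use $(1-\psi^2t)^{-1/2}\le(1-t)^{-1/2}$.
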